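# The price of adaptation in the convolution structure density model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ i.i.d. vectors in $\mathbb R^d$ with density $(1-\alpha)f+\alpha[f\star g]$, where $\alpha$ and the density $g$ are known. We ask which accuracies a single estimator of $f$ can reach on several classes at once. For $J$ convex classes, any two of which intersect, the answer is a non-asymptotic formula involving only the minimax risks of the separate classes and an asymmetric two-point modulus of each pair. It holds for every $g$, and more generally for every i.i.d. model affine in $f$ and every separable seminorm loss. It is exact up to constants, except for a factor $1+\ln J$ on the modulus term. This factor disappears for nested classes satisfying a domination condition.

We apply the formula to bounded Nikol'skii classes (with norm indexes larger than one) under $\mathbb L_p$-loss, $1<p<\infty$. For every noise and smoothness below one, a single estimator is rate-optimal both with and without the constraint $f\ge0$. This holds although the constraint can be decisive: in dimension one there is a heavy-tailed noise for which densities are estimated at a polynomial rate and signed functions arbitrarily slowly. Finally, under the standard Fourier assumptions on the noise and given bounds on $\|f\|_1$ and $\|f\|_\infty$, one estimator is minimax, without logarithmic loss, on the whole anisotropic scale outside one critical surface.

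*Keywords:* adaptive estimation; convex hypotheses; deconvolution; $\mathbb L_p$-risk; modulus of continuity; Nikol'skii spaces; positivity

## 1. Introduction

Lepski and Willer [13] established minimax lower bounds for two forms of the deconvolution problem. They conjectured that one estimator attains these bounds on all Nikol'skii classes, with a logarithmic loss on part of the scale. Behind the conjecture lies a general question: given several classes, what is the best accuracy achievable on all of them simultaneously? It is usually treated by building a selection rule and analyzing it class by class. Here we answer it by a formula, which requires neither the values of the minimax rates nor any assumption on the Fourier transform of the noise.

***Two observation schemes.*** Let $\alpha\in[0,1]$ and a probability density $g$ on $\mathbb R^d$ be known. The observations $Z_1,\dots,Z_n$ are i.i.d. with density
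$$
\mathfrak p_f=Af:=(1-\alpha)f+\alpha[f\star g],\qquad f\in\mathbb F_g(R):=\{f:\ \|f\|_1\le R,\ Af\text{ is a probability density}\}. \tag{1.1}
$$
Every $f\in\mathbb F_g(R)$ has integral one, so $\mathbb F_g(1)$ is the set of probability densities. The case $R=1$ is the *generalized deconvolution model*, in which each observation is corrupted by additive noise with probability $\alpha$. The case $R>1$, where $f$ may change sign, is the *convolution structure density model*. It was introduced in [13] because the usual estimators make no use of positivity.

***The adaptive framework.*** For a seminorm $\|\cdot\|$, a number $q\ge1$ and a class $\Sigma$, put
$$
\mathcal R_n[\hat f;\Sigma]=\sup_{f\in\Sigma}\big(\mathbb E_f\|\hat f-f\|^q\big)^{1/q},\qquad \phi_n(\Sigma)=\inf_{\hat f}\mathcal R_n[\hat f;\Sigma].
$$
Estimators may be randomized. Given classes $\Sigma_1,\dots,\Sigma_J$ and desired accuracies $0<\psi_1\le\dots\le\psi_J$, we study
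$$
\Lambda_n=\inf_{\hat f}\ \max_{j}\ \psi_j^{-1}\mathcal R_n[\hat f;\Sigma_j]. \tag{1.2}
$$
The accuracies are simultaneously attainable in order exactly when $\Lambda_n$ stays bounded. The choice $\psi_j=\phi_n(\Sigma_j)$ corresponds to *optimal adaptation*.

Two obstacles are apparent. First, $\psi_j$ cannot be much smaller than $\phi_n(\Sigma_j)$. Second, $\Sigma_j$ and $\Sigma_k$ may contain two distant functions that are hard to tell apart. Theorems 1 and 2 show that for pairwise intersecting convex classes there is no other obstacle, apart from the number of classes. Theorem 3 applies this to the sign of $f$, and Theorem 4 to its smoothness.

***Earlier work.*** Lepski [10] discovered that adaptation can have a price, and gave general sufficient conditions for adaptation in [11]. Brown and Low [2] isolated the two-point inequality responsible for the price. For a *real-valued* linear functional on a convex class, Donoho and Liu [4] showed that a two-point modulus determines the minimax risk; see also [17]. Cai and Low [3] showed that, for such functionals in Gaussian white noise, a between-class modulus determines the price of adaptation. Under a global loss, two-point bounds can miss the minimax risk by a power of $n$. Our result is that they nevertheless capture the additional cost of adaptation.

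The closest work for general losses is that of Juditsky and Nemirovski [7]. They treat finite unions of convex compact sets in several standard observation schemes, at a fixed confidence level, and obtain optimality up to logarithmic factors. We borrow from them the idea of testing convex sets placed around pilot estimators. The tests go back to Le Cam [9] and the tournament to Birgé [1]. What we add is a calibration, asymmetric and dependent on the observed distance between the pilots, that makes the upper bound match the lower bound up to constants. The role of Hellinger integrals of small order in tests with unequal errors is known from Pensia, Jog and Loh [16].

In the model (1.1), Lepski and Willer [14] constructed an estimator on bounded Nikol'skii classes that is optimally adaptive in the sparse zone and loses logarithmic factors elsewhere. They left optimal adaptation in the remaining zones as an open problem. It had been achieved when all norm indexes of the class equal $p$; see [12].

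Section 2 contains the definitions, Section 3 the results and Section 4 the questions left open. The theorems are proved in Sections 5–7 and two auxiliary lemmas in the Appendix.

## 2. Definitions and assumptions

***Affine models.*** Theorems 1 and 2 hold in the following setting, which includes (1.1). The parameter $f$ ranges over a convex subset of a real vector space that is separable for the seminorm $\|\cdot\|$. The map $f\mapsto\mathfrak p_f$ is affine, and its values are probability densities with respect to a $\sigma$-finite measure. We call $\Sigma_1,\dots,\Sigma_J$ an *admissible family* if these sets are convex and any two have a common element.

***The two-point modulus.*** For $\lambda\in(0,1/2]$ and $x>0$ define
$$
H_\lambda(f,f')=1-\int\mathfrak p_f^{\lambda}\,\mathfrak p_{f'}^{1-\lambda},
$$
$$
\mathfrak m_\lambda(x;\Sigma,\Sigma')=\sup\{\|f-f'\|:\ f\in\Sigma,\ f'\in\Sigma',\ H_\lambda(f,f')\le x\}.
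$$
The function $H_\lambda$ is jointly convex, and $2H_{1/2}$ is the squared Hellinger distance. Put $\ell_{jk}=1+|\ln(\psi_k/\psi_j)|$ and
$$
\Phi_n=\max_j\frac{\phi_n(\Sigma_j)}{\psi_j},\qquad
\Omega_n=\max_{j<k}\frac{\mathfrak m_{1/(2\ell_{jk})}(1/n;\Sigma_j,\Sigma_k)}{\psi_k},\qquad
\Omega_n^*=\max_{j<k}\frac{\mathfrak m_{1/2}(\ell_{jk}/n;\Sigma_j,\Sigma_k)}{\psi_k}.
$$

***Nikol'skii classes.*** Let $\vartheta=(\vec\beta,\vec r,\vec L,\vec\nu)$, where $\beta_l>0$, $r_l\in(1,\infty]$, $L_l>0$, and $\nu_l>\beta_l$ is an integer. Write $\Delta^{\nu}_{u,l}$ for the difference of order $\nu$ with step $u$ in the $l$th variable. Fix $M>0$. The class $\Sigma(\vartheta,R)$ consists of all $f\in\mathbb F_g(R)$ with $\|f\|_\infty\le M$ and
$$
\|f\|_{r_l}\le L_l,\qquad \|\Delta_{u,l}^{\nu_l}f\|_{r_l}\le L_l|u|^{\beta_l},\qquad u\in\mathbb R,\quad l=1,\dots,d .
$$
Fixing the orders $\nu_l$ makes the class convex. Since $r_l>1$, any sufficiently wide Gaussian density satisfies these bounds with $\vec L/2$ and $M/2$. Hence every finite family of such classes is admissible. For these classes we always take $\|\cdot\|=\|\cdot\|_p$ and $q=p\in(1,\infty)$.

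***Assumptions.*** The first assumption concerns a nested family $\Sigma_1\subset\dots\subset\Sigma_J$.

**Assumption 1.** There is $Q<\infty$ such that for every $f\in\Sigma_J$ some $f_*\in\Sigma_1$ satisfies $\mathfrak p_f\le Q\mathfrak p_{f_*}$.

It holds for nested Nikol'skii classes if $\alpha=1$ and $g\le C\,g\star\gamma$ for some Gaussian density $\gamma$. Indeed, one can take $f_*=|f|\star\gamma'/\|f\|_1$ with $\gamma'$ a wider Gaussian density. This covers every bounded $g$ that is compactly supported or radially non-increasing, whatever the zeros or the decay of $\check g(t)=\int g(x)e^{-it\cdot x}dx$.

The second assumption is that of [13, 14]. It is used only in Theorem 4.

**Assumption 2.** If $\alpha<1$, then $\inf|1-\alpha+\alpha\check g|>0$, and we set $\vec\mu=0$. If $\alpha=1$, then $g$ is bounded and $|\check g(t)|\asymp\prod_l(1+t_l^2)^{-\mu_l/2}$ for some $\vec\mu\in(0,\infty)^d$. In this case we also require $\check g^{-1}\mathfrak D\check g$ to be bounded for every partial derivative $\mathfrak D$ of order at most one in each variable.

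## 3. Main results

***The price of adaptation.*** In Theorems 1 and 2 and Corollary 1, $n\ge2$ and the positive constants $c,C$ depend only on $q$.

**Theorem 1.** *For every affine model and every admissible family,*
$$
c\,(\Phi_n+\Omega_n)\ \le\ \Lambda_n\ \le\ C\,\big(\Phi_n+(1+\ln J)\,\Omega_n\big).
$$

**Theorem 2.** *Let $\Sigma_1\subset\dots\subset\Sigma_J$ be non-empty and convex. Then $\Lambda_n\le C(\Phi_n+\Omega_n^*)$. If Assumption 1 holds, then also $\Lambda_n\ge c(\Phi_n+\Omega_n^*)/(Q+2)$. Neither bound depends on $J$.*

**Corollary 1.** *For nested convex classes with $\phi_j:=\phi_n(\Sigma_j)\in(0,\infty)$, there is an estimator such that $\mathcal R_n[\hat f;\Sigma_j]\le C\phi_j\,\big(1+\ln(\phi_j/\phi_1)\big)$ for all $j$.*

$1^0$. Take $\psi_j=\phi_n(\Sigma_j)$. For a bounded number of classes, an optimally adaptive estimator exists *if and only if* $\Omega_n$ stays bounded. For a nested scale of any length satisfying Assumption 1 with a fixed $Q$, it exists if and only if $\Omega^*_n$ stays bounded. In both cases, adaptation on each pair of classes implies adaptation on the whole family.

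$2^0$. The formula explains the known contrast between local and global losses. For a linear functional, the modulus at level $1/n$ is of the order of the minimax risk, so raising the level to $\ell_{jk}/n$ typically has a cost. For a global loss the modulus is often smaller than the minimax risk by a power of $n$, and then adaptation is free.

$3^0$. The asymmetry in $\Omega_n$ is needed. Let $Z_i$ be Bernoulli with parameter $f$, and take $\Sigma_1=\{0\}$, $\Sigma_2=[0,1]$, $\psi_1=e^{-n}$ and $\psi_2=n^{-1/2}$. The sample mean shows that $\Lambda_n$ is bounded, while $\Omega_n^*\asymp\sqrt n$. So the lower bound of Theorem 2 can fail without Assumption 1.

***The sign of $f$.*** The next theorem compares the two observation schemes.

**Theorem 3.** *Let $1<p<\infty$.*

(i) *Let $d$, $\alpha$ and $g$ be arbitrary, let $R>1$, and suppose that $\beta_l<1$ and $\nu_l=1$ for all $l$. For every $n\ge2$ there is an estimator such that*
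$$
\mathcal R_n[\hat f;\Sigma(\vartheta,1)]\le C\phi_n(\Sigma(\vartheta,1))\quad\text{and}\quad \mathcal R_n[\hat f;\Sigma(\vartheta,R)]\le C\phi_n(\Sigma(\vartheta,R)),
$$
*where $C$ depends only on $p$ and $R$.*

(ii) *Let $d=1$, $\alpha=1$, and let $a_n\downarrow0$ be any positive sequence. There is a bounded density $g$ with the following property. For every $\vartheta$, $M$ and $R>1$ there is $c>0$ such that, for all large $n$,*
$$
\phi_n(\Sigma(\vartheta,1))\le n^{-c},\qquad \phi_n(\Sigma(\vartheta,R))\ge a_n .
$$

Under the assumptions of [13], the two schemes have the same lower bounds on bounded classes. Part (ii) shows that in general they can be arbitrarily far apart, even when $R$ is close to one. The noise in (ii) has extremely heavy tails and violates Assumption 2. Part (i) says that, whatever the gap, one need not know which scheme generated the data. For arbitrary smoothness, Corollary 1 gives the same conclusion up to the logarithm of the gap.

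***The smoothness of $f$.*** Put
$$
B=\sum_l\frac{2\mu_l+1}{\beta_l},\quad W=\sum_l\frac{2\mu_l+1}{\beta_lr_l},\quad B_0=\sum_l\frac1{\beta_l},\quad W_0=\sum_l\frac1{\beta_lr_l},
$$
and set $\tau=1-W_0$ and $\varkappa=2+B-pW$. In the terminology of [13], $\varkappa>0$ is the union of the tail and dense zones, and $\varkappa<0$ is the interior of the sparse zone.

**Theorem 4.** *Let Assumption 2 hold, and fix $1<p<\infty$, $M>0$ and $R\ge1$. There is an estimator $\hat f_n$, not depending on $\vartheta$, such that for every $\vartheta$ with $\varkappa\ne0$ and for both $R'=1$ and $R'=R$,*
$$
\limsup_{n\to\infty}\ \frac{\mathcal R_n[\hat f_n;\Sigma(\vartheta,R')]}{\phi_n(\Sigma(\vartheta,R'))}<\infty .
$$

For $\varkappa>0$ and given $M$ and $R$, this answers the existence part of the problem posed in [14]. The proof does not determine the minimax risk. It uses only the lower bounds of [13], which certify that the two-point modulus does not exceed that risk in order. The same argument applies to convex subclasses whose minimax rates are unknown; see (7.2).

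## 4. What remains open?

Our estimator aggregates near-minimax pilot estimators by tests obtained from a minimax theorem, and we make no claim about its computational cost. We do not know the exact dependence of $\Lambda_n$ on $J$ for a general admissible family. Theorem 4 leaves out the surface $\varkappa=0$ and adaptation to $M$ and $R$. Finally, we do not know whether positivity can improve the rate by a power of $n$ when the noise has light tails.

## 5. Proof of Theorems 1–2

### 5.1. Technical lemmas

Both lemmas are proved in the Appendix. The second is a version of the classical result on testing convex hypotheses [9, 1].

**Lemma 1.** *Let $\Sigma$ and $\Sigma'$ be convex and have a common element. Then*

(i) *$\mathfrak m_\lambda(sx;\Sigma,\Sigma')\le s\,\mathfrak m_\lambda(x;\Sigma,\Sigma')$ for $s\ge1$;*

(ii) *$\phi_m(\Sigma)\le4(n/m)\phi_n(\Sigma)$ for $1\le m\le n$.*

**Lemma 2.** *Let $\mathcal U$ and $\mathcal U'$ be convex, and suppose that $H_\lambda(f,f')\ge x/m$ for all $f\in\mathcal U$ and $f'\in\mathcal U'$. Then some randomized test based on $m$ observations has error probability at most $e^{-x/(2\lambda)}$ on $\mathcal U$ and at most $e^{-x/2}$ on $\mathcal U'$.*

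### 5.2. Generic lower bound

Clearly $\Lambda_n\ge\Phi_n$. Fix $j\le k$, and put $\ell=\ell_{jk}$ and $\lambda=1/(2\ell)$. Take $f\in\Sigma_j$ and $f'\in\Sigma_k$ with $H_\lambda(f,f')\le1/(4n)$ and $D=\|f-f'\|>0$.

Let $\hat f$ be an estimator for which the maximum in (1.2) equals $a$. Put $E=\{\|\hat f-f\|\ge D/2\}$ and $t=2a\psi_k/D$. Markov's inequality gives $\mathbb P_f(E)\le te^{1-\ell}$ and $\mathbb P_{f'}(E^c)\le t$. If $t\le1/64$, then Hölder's inequality on $E$ and on $E^c$ yields
$$
\tfrac34\le\big(1-H_\lambda(f,f')\big)^n\le\mathbb P_f(E)^\lambda+\mathbb P_{f'}(E^c)^{1-\lambda}\le e^{-1/2}+\tfrac18<\tfrac34 .
$$
This is impossible, so $a\ge D/(128\psi_k)$. By Lemma 1(i), $\Lambda_n\ge\Omega_n/512$. Applied to a single class, the same argument gives
$$
\mathfrak m_{1/2}(1/n;\Sigma,\Sigma)\le512\,\phi_n(\Sigma). \tag{5.1}
$$

### 5.3. Generic upper bound

**Proposition 1.** *Let the family be admissible. Let the numbers $b_{jk}=b_{kj}\ge1$ and $\lambda_{jk}=\lambda_{kj}\in(0,1/2]$ satisfy*
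$$
b_{jk}\ge\lambda_{jk}\ell_{jk},\qquad \sum_{k\ne j}e^{-b_{jk}}\le2\quad\text{for every }j.
$$
*Then, with $C$ depending only on $q$,*
$$
\Lambda_n\le C\Big(\Phi_n+\max_{j<k}\psi_k^{-1}\mathfrak m_{\lambda_{jk}}(b_{jk}/n;\Sigma_j,\Sigma_k)\Big).
$$

*Proof.* Let $K$ be any number strictly larger than the expression in parentheses.

$1^0$. *Pilots.* By Lemma 1(ii), the first $\lfloor n/2\rfloor$ observations provide estimators $\tilde f_j$ whose risk on $\Sigma_j$ is at most $13K\psi_j$. By separability we may assume that they take countably many values, so all choices below are measurable. We condition on the pilots and use the remaining observations for testing.

$2^0$. *Comparisons.* For $j<k$ put
$$
D_{jk}=D_{kj}=\|\tilde f_j-\tilde f_k\|,\qquad s=\frac{D_{jk}}{2K\psi_k}.
$$
If $s\le8q$, declare that $j$ beats $k$. Otherwise consider the convex sets
$$
\mathcal U=\{f\in\Sigma_j:\|f-\tilde f_j\|\le D_{jk}/4\},\qquad \mathcal U'=\{f\in\Sigma_k:\|f-\tilde f_k\|\le D_{jk}/4\}.
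$$
Omit the indices of $b,\lambda,\ell$. If $f\in\mathcal U$ and $f'\in\mathcal U'$, then by Lemma 1(i)
$$
\|f-f'\|\ge sK\psi_k>\mathfrak m_\lambda(sb/n;\Sigma_j,\Sigma_k),
$$
so that $H_\lambda(f,f')>sb/n$. We decide the winner by the test of Lemma 2 with $x=sb/2$. If one of the sets is empty, we choose the other. Since $b/\lambda\ge\max(\ell,2b)\ge\ell/2+b$, the error probabilities are at most
$$
e^{-s\ell/8-sb/4}\ \text{ on }\mathcal U,\qquad e^{-sb/4}\ \text{ on }\mathcal U'. \tag{5.2}
$$

$3^0$. *Selection.* Put $T_k=\max\{D_{ik}: i\text{ beats }k\}$, with $\max\emptyset=0$. Let $\hat\jmath$ minimize $T_j$, and set $\hat f=\tilde f_{\hat\jmath}$. Of two distinct indices one beats the other. Hence, for every $k$,
$$
\|\hat f-\tilde f_k\|\le\max(T_{\hat\jmath},T_k)=T_k .
$$

$4^0$. *Risk.* Let $f\in\Sigma_k$ and $e_k=\|\tilde f_k-f\|$, and suppose that $i$ beats $k$. There are three possibilities.

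- No test was run. Then $i<k$ and $D_{ik}\le16qK\psi_k$.
- A test was run and $D_{ik}<4e_k$.
- A test was run, $f$ belongs to the set built around $\tilde f_k$, and the test erred. Call this event $E_i$.

Therefore
$$
T_k^q\le(16qK\psi_k)^q+(4e_k)^q+\sum_{i\ne k}D_{ik}^q1_{E_i}.
$$
If $i<k$, then $D_{ik}=2sK\psi_k$, and we use the second bound in (5.2). If $i>k$, then $D_{ik}\le2sK\psi_ke^{\ell}$, and we use the first bound together with $q\ell\le s\ell/8$. In both cases, conditionally on the pilots,
$$
D_{ik}^q\,\mathbb P_f(E_i)\le(2K\psi_k)^q\sup_{s>8q}s^qe^{-sb_{ik}/4}\le(16qK\psi_k)^qe^{-b_{ik}} .
$$
Summing over $i$ gives $(\mathbb E_fT_k^q)^{1/q}\le CK\psi_k$. Since $\|\hat f-f\|\le T_k+e_k$, the proposition follows. $\square$

### 5.4. Conclusions

*Theorem 1.* The lower bound was proved in Section 5.2. For the upper bound, take $\lambda_{jk}=1/(2\ell_{jk})$ and $b_{jk}=1+\ln J$ in Proposition 1, and apply Lemma 1(i).

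*Theorem 2.* Group the classes according to the value of $\lfloor\ln\psi_j\rfloor$, and keep the largest class of each group. This changes $\Lambda_n$ by a factor of at most $e$. For the retained classes $\sum_{k\neq j}e^{-\ell_{jk}}\le2/(e-1)$. Proposition 1 with $\lambda_{jk}=1/2$ and $b_{jk}=\ell_{jk}$ now gives the upper bound.

For the lower bound, let $j<k$, $f\in\Sigma_j$ and $f'\in\Sigma_k$, with $H_{1/2}(f,f')\le\ell/n$ and $\ell=\ell_{jk}$. Choose $f_*\in\Sigma_1$ with $\mathfrak p_{f'}\le Q\mathfrak p_{f_*}$. Put $u=(f+f_*)/2\in\Sigma_j$ and $u'=(f'+f_*)/2\in\Sigma_k$. Then $\mathfrak p_{u'}\le(Q+1)\mathfrak p_u$. Jensen's inequality bounds $H_\lambda(u,u')$ by $\lambda\,\mathrm{KL}(\mathfrak p_{u'}|\mathfrak p_u)$, so
$$
H_\lambda(u,u')\le\lambda\int\frac{(\mathfrak p_{u'}-\mathfrak p_u)^2}{\mathfrak p_u}\le4\lambda(Q+2)H_{1/2}(u,u')\le2\lambda(Q+2)\frac{\ell}{n}.
$$
With $\lambda=1/(2\ell)$, Lemma 1(i) gives $\Omega_n^*\le2(Q+2)\Omega_n$. It remains to use Section 5.2.

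*Corollary 1.* Put $t_k=1+\ln(\phi_k/\phi_1)$ and $\psi_k=t_k\phi_k$. Then $\ell_{jk}\le2t_k$ for $j<k$. By Lemma 1(i) and (5.1),
$$
\mathfrak m_{1/2}(\ell_{jk}/n;\Sigma_j,\Sigma_k)\le1024\,\psi_k ,
$$
and Theorem 2 applies. $\square$

## 6. Proof of Theorem 3

Here and in Section 7, the constants $c,C$ may depend on the parameters of the model and of the class, but not on $n$.

Fix a real even Schwartz function $K$ on $\mathbb R$ such that $\check K=1$ on $[-1/2,1/2]$ and $\check K=0$ outside $[-1,1]$. For $\sigma\in(0,1]^d$, let $K_\sigma$ be the operator of convolution with $\prod_l\sigma_l^{-1}K(x_l/\sigma_l)$, and let $K^{(l)}_{\sigma_l}$ be its factor acting in the $l$th variable. By Jackson's inequality [15], every $f\in\Sigma(\vartheta,R)$ satisfies
$$
\|f-K^{(l)}_{\sigma_l}f\|_{r_l}\le C\sigma_l^{\beta_l}. \tag{6.1}
$$
Telescoping over $l$ and interpolating with the $\mathbb L_1$ and $\mathbb L_\infty$ bounds, we get
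$$
\|f-K_{(s,\dots,s)}f\|_t\le Cs^{c}\qquad\text{for each fixed }t\in(1,\infty). \tag{6.2}
$$

### 6.1. Proof of assertion (i)

Write $\Sigma_1=\Sigma(\vartheta,1)$, $\Sigma_2=\Sigma(\vartheta,R)$ and $\psi_j=\phi_n(\Sigma_j)$. Let $f_0$ be a Gaussian density satisfying the bounds of the class with $\vec L/2$ and $M/2$. Put $t=1/(4R+2)\le 1/6$. Given $f,f'\in\Sigma_2$, define
$$
v=t(|f|+|f'|)+\big(1-t-t\|f\|_1-t\|f'\|_1\big)f_0,\qquad u=tf+v,\qquad u'=tf'+v .
$$
Then $u$ and $u'$ are probability densities. Taking absolute values does not increase first differences, so $u,u'\in\Sigma_1$.

Since $v/(1-t)$ is a density, convexity gives $H_{1/2}(u,u')\le H_{1/2}(f,f')$. Also $u-u'=t(f-f')$. Hence, by (5.1),
$$
\mathfrak m_{1/2}(1/n;\Sigma_2,\Sigma_2)\le t^{-1}\mathfrak m_{1/2}(1/n;\Sigma_1,\Sigma_1)\le512\,\psi_1/t .
$$
As $\ell_{12}\le\psi_2/\psi_1$, Lemma 1(i) gives $\Omega_n^*\le512/t$. Theorem 2 completes the proof.

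### 6.2. Construction of the noise

The noise transmits the $i$th frequency band only through a faint chirp spread over a distance $N_i$. This is enough to estimate $f$ at a given point, but not to search through all points. A nonnegative $f$ reveals where to look.

Let $\kappa$ be the convolution of the Fejér density $(1-\cos x)/(\pi x^2)$ with the uniform density on $[-1,1]$. Then $\kappa(x)\asymp(1+x^2)^{-1}$. Moreover $\check\kappa$ vanishes outside $[-1,1]$ and is at least $(1-|t|)/2$ on that interval. Put $\kappa_N(x)=N^{-1}\kappa(x/N)$.

Let $a(s)=s^3(1-s)^3$. For $N\ge1$ and $m=1,2$ define
$$
U_{N,m}(x)=N^{-1/2}\int_0^1a(s)^me^{\mathrm i(xs+Ns^2)}ds .
$$
Van der Corput's lemma [18, Chapter VIII] states that, for an absolutely continuous amplitude $h$,
$$
\Big|\int_0^1h(s)e^{\mathrm i(xs\pm Ns^2)}ds\Big|\le CN^{-1/2}\big(\|h\|_\infty+\|h'\|_1\big). \tag{6.3}
$$
We use (6.3) for $|x|\le4N$ and integrate by parts twice for $|x|>4N$. This gives
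$$
|U_{N,m}|\le C_0\kappa_N, \tag{6.4}
$$
with an absolute constant $C_0$.

Choose increasing positive integers $n_i$ such that $a_n\le e^{-i-1}$ for all $n>n_i$. Set $N_i=e^{4n_i}$, $\eta_i=1/(2i(i+1))$ and
$$
g(x)=\frac{\kappa(x)}2+\sum_{i\ge1}\eta_i\Big[\kappa_{N_i}(x)+\frac1{2C_0}\operatorname{Re}\big(e^{\mathrm i ix}U_{N_i,1}(x)\big)\Big].
$$
Each bracket lies between $\kappa_{N_i}/2$ and $3\kappa_{N_i}/2$. It has integral one, because the spectrum of its oscillating part is contained in $\pm[i,i+1]$. So $g$ is a bounded density. We have $\check g(t)\ge(1-|t|)/4$ on $[-1,1]$, and
$$
\check g(i+s)=\frac{\pi\eta_i}{2C_0}N_i^{-1/2}a(s)e^{\mathrm iN_is^2},\qquad 0\le s\le1,\quad i\ge1. \tag{6.5}
$$

### 6.3. Lower bound for signed functions

Let $i$ be the smallest index with $n\le n_i$, and put $N=N_i$. For large $n$ we have $i\le\ln(1/a_n)$ and $N\ge e^{4n}$. Define
$$
\varphi(x)=\operatorname{Re}\Big(e^{\mathrm iix}\int_0^1a(s)e^{\mathrm ixs}ds\Big).
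$$
Uniformly in $i$, we have $|\varphi(x)|\le C(1+x^2)^{-1}$ and $\|\varphi\|_2\asymp1$. Hence, for a large constant $x_0$, the translates $\varphi(\cdot-jx_0)$ are separated by a positive constant in $\mathbb L_2$. By interpolation they are so in $\mathbb L_p$ as well. Put
$$
f_j=\kappa_N+\varepsilon\varphi(\cdot-jx_0),\qquad 1\le j\le N/x_0,\qquad \varepsilon=c_1i^{-\beta_1}.
$$
By Bernstein's inequality, $\|\Delta_{u,1}^{\nu_1}\varphi\|_{r_1}\le C(i|u|)^{\beta_1}$. So for $c_1$ small and $n$ large, $f_j$ satisfies the smoothness and sup-norm bounds of the class, and $\|f_j\|_1\le R$. Also $\int f_j=1$.

By (6.4) and (6.5), $|\varphi\star g|\le C\eta_i\kappa_N$. The translates of $\varphi\star g$ by at most $N$ obey the same bound. On the other hand,
$$
\mathfrak p_0:=\kappa_N\star g\ge\tfrac12\eta_i\,\kappa_N\star\kappa_N\ge c\,\eta_i\kappa_N .
$$
Thus $|f_j\star g-\mathfrak p_0|\le\mathfrak p_0$ if $c_1$ is small. Consequently $f_j\in\Sigma(\vartheta,R)$ and $\mathrm{KL}(\mathfrak p_{f_j}|\mathfrak p_0)\le1$.

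There are at least $e^{3n}$ hypotheses. Fano's inequality [19] therefore gives
$$
\phi_n(\Sigma(\vartheta,R))\ge c\varepsilon\ge c\,[\ln(1/a_n)]^{-\beta_1},
$$
which exceeds $a_n$ for large $n$.

### 6.4. Upper bound for densities

It suffices to prove a polynomial bound for the $\mathbb L_2$-risk. One can then project the estimator in $\mathbb L_2$ onto the closed convex set $\{0\le u\le M,\ \int u\le1\}$ and interpolate.

Let $T=\lfloor n^{1/22}\rfloor$ and $\theta=T^{-2}$. Let $\chi$ be the even, continuous, piecewise linear function that vanishes outside $[-T,T]$ and within distance $\theta$ of the integers, and equals one at those points of $[-T,T]$ whose distance from the integers is at least $2\theta$. Let $G$ and $f_\chi$ have Fourier transforms $\chi/\check g$ and $\chi\check f$.

Apply (6.3) with $h(s)=\chi(i+s)/a(s)$ to each band. The factor $N_i^{1/2}$ coming from (6.5) cancels, and we obtain
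$$
\|G\|_\infty\le C\theta^{-1}+C\sum_{i<T}\eta_i^{-1}\theta^{-3}\le CT^9 .
$$
Let $\tilde f(x)$ be the mean of $G(x-Z_j)$ over the first half of the sample. It has expectation $f_\chi(x)$ and variance at most $CT^{18}/n$. By (6.2) and $|\check f|\le1$,
$$
\|f-f_\chi\|_2^2\le C(T^{-c}+T\theta).
$$

Let $S$ be the union of the intervals $[Z_j-1,Z_j+1]$ over $T^3$ further observations. Its measure is at most $2T^3$. Since $f\ge0$ and $g\ge\kappa/2$,
$$
\mathbb P_f(x\notin S)\le\exp\{-cT^3[f\star\kappa](x)\},\qquad |K_{1/T}f|\le CT\,[f\star\kappa].
$$
This is where positivity is used. Together with (6.2), these bounds give
$$
\mathbb E_f\int_{S^c}f^2\le CT^{-c}+CT^2\int[f\star\kappa]^2e^{-cT^3[f\star\kappa]}\le C(T^{-c}+T^{-1}).
$$
Altogether,
$$
\mathbb E_f\|\tilde f1_S-f\|_2^2\le C\big(T^{21}/n+T^{-c}+T^{-1}\big)\le Cn^{-c'}. \qquad\square
$$

## 7. Proof of Theorem 4

Put $\mathfrak r_n(\vartheta)=n^{-\rho}$ if $\varkappa>0$ and $\mathfrak r_n(\vartheta)=(\ln n/n)^\rho$ if $\varkappa<0$, where
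$$
\rho=\begin{cases}\min\Big\{\dfrac{1-1/p}{1+B-W},\ \dfrac1{2+B}\Big\},&\varkappa>0,\\[3mm] \dfrac{\tau+B_0/p}{\tau(2+B)+WB_0},&\varkappa<0,\ \tau>0,\\[3mm] \dfrac1{pW},&\varkappa<0,\ \tau\le0.\end{cases}
$$
Theorem 2 of [13] gives, for large $n$,
$$
\phi_n(\Sigma(\vartheta,1))\ge c\,\mathfrak r_n(\vartheta). \tag{7.1}
$$
The functions used in its proof are smooth enough to satisfy our definition with fixed orders $\nu_l$. For $\alpha<1$ we need only the case $\alpha=0$ of that theorem, since the statistician can contaminate direct observations himself.

### 7.1. Splitting the modulus

We combine a commutation identity, as in [5], with a level-set argument, as in [8, 6]. Let $b=b_0\ln n$ with a large constant $b_0$, and put $\delta^2=8Mb/n$.

Let $\Sigma\subset\mathbb F_g(R)$ be a class bounded by $M$ in sup-norm. For $y>0$ and $\sigma\in(0,1]^d$, define
$$
N_\Sigma(y,\sigma)=\sup\operatorname{mes}\{|\zeta\star(f-K_\sigma f)|>y\}+\sup\operatorname{mes}\{|\zeta\star K_\sigma v|>y\}.
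$$
The suprema are taken over $f\in\Sigma$, over $v\in\mathbb L_1\cap\mathbb L_2$ with $\|Av\|_2\le\delta$, and over signed measures $\zeta$ of total variation at most $1+\|K\|_1^d$. Set
$$
m_\Sigma(y)=\min\Big\{\frac Ry,\ \inf_\sigma N_\Sigma(y,\sigma)\Big\},\qquad w(\Sigma)^p=\int_0^My^{p-1}m_\Sigma(y)\,dy .
$$

Let $f\in\Sigma$ and $f'\in\Sigma'$ satisfy $H_{1/2}(f,f')\le b/n$, and put $v=f-f'$. Both observation densities are bounded by $M$, so $\|Av\|_2\le\delta$. For any $\sigma$ and $\sigma'$,
$$
v=(I-K_{\sigma'})(f-K_\sigma f)+K_\sigma v-(I-K_\sigma)(f'-K_{\sigma'}f')+(I-K_\sigma)K_{\sigma'}v .
$$
Since also $\|v\|_1\le2R$, we obtain $\operatorname{mes}\{|v|>4y\}\le m_\Sigma(y)+m_{\Sigma'}(y)$. Integrating in $y$ gives
$$
\mathfrak m_{1/2}(b/n;\Sigma,\Sigma')\le C_p\big(w(\Sigma)+w(\Sigma')\big).
$$

Now consider any admissible family of at most $n^{6d}$ such classes, and put $\psi_j=\phi_n(\Sigma_j)+w(\Sigma_j)+1/n$. These numbers lie between $1/n$ and a constant, so $\ell_{jk}\le C\ln n$. For $b_0$ large, Proposition 1 applies with $\lambda_{jk}=1/2$ and $b_{jk}=b$. It yields one estimator such that
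$$
\mathcal R_n[\hat f;\Sigma_j]\le C_p\big(\phi_n(\Sigma_j)+w(\Sigma_j)+1/n\big)\qquad\text{for all }j. \tag{7.2}
$$

### 7.2. Bounding $w$

We show that $w(\Sigma(\vartheta,R'))\le C\mathfrak r_n(\vartheta)$ when $\varkappa\neq0$. Write $m$ for $m_{\Sigma(\vartheta,R')}$.

Let $y\le M$ and $z>0$ with $yz\le1$. Choose $\sigma_l^{\beta_l}=c_1yz^{1/r_l}$, where $c_1$ is so small that $\sigma_l\le1$. Decreasing $c_1$ if necessary, (6.1) and Chebyshev's inequality bound the first term of $N_\Sigma(y,\sigma)$ by $dz$. Put
$$
V=\prod_l\sigma_l\asymp y^{B_0}z^{W_0},\qquad U=\prod_l\sigma_l^{2\mu_l+1}\asymp y^Bz^W .
$$
Assumption 2, Plancherel's theorem and the Cauchy–Schwarz inequality give
$$
\|K_\sigma v\|_\infty^2\le C\delta^2/U,\qquad \|K_\sigma v\|_2^2\le C\delta^2V/U .
$$
Consequently, for a suitable constant $C_1$, we have $m(y)\le Cz$ as soon as one of the following holds:
$$
\text{(a) } yz\ge1;\qquad \text{(b) } y^{2+B}z^W\ge C_1\delta^2;\qquad \text{(c) } y^{2+B-B_0}z^{1+W-W_0}\ge C_1\delta^2 .
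$$

***Tail and dense zones: $\varkappa>0$.*** Put $\varepsilon=n^{-\rho-\eta}$, $z=(\varepsilon/y)^p$ and $p'=p/(p-1)$. The small numbers $\eta,\gamma>0$ are chosen below. Condition (a) holds for $y\le\varepsilon^{p'}$.

On $[\varepsilon^{p'},\varepsilon n^\gamma]$ the left-hand side of (c) is a power function of $y$, so it suffices to check (c) at the endpoints. For $\eta=\gamma=0$, the definition of $\rho$ bounds the two endpoint values from below by
$$
n^{-1+\rho p'(B_0-W_0)}\qquad\text{and}\qquad n^{-1+\rho B_0}.
$$
Since $r_l>1$, we have $B_0>W_0$. Hence (c) holds on this interval for all small $\eta,\gamma$ and large $n$. Fix such a $\gamma$.

For $y\ge\varepsilon n^\gamma$, the left-hand side of (b) equals
$$
\varepsilon^{2+B}(y/\varepsilon)^\varkappa\ge n^{-1-\eta(2+B)+\gamma\varkappa},
$$
so (b) holds if $\eta$ is small. Using $m(y)\le R/y$ below $\varepsilon^{p'}$ and $m(y)\le Cz$ above it, we get $w^p\le C\varepsilon^p\ln n=o(n^{-p\rho})$.

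***Sparse zone: $\varkappa<0$.*** Define $z=z(y)$ by equality in (b). Then $y^pz(y)=C\delta^{2/W}y^{-\varkappa/W}$ is a positive power of $y$. Integrating up to $M$ gives $w\le C\delta^{2/(pW)}$, which is the required bound when $\tau\le0$.

Let $\tau>0$. Define $y_1$ by $z(y_1)=y_1^{B_0/\tau}$, so that
$$
y_1\asymp\delta^{2\tau/(\tau(2+B)+WB_0)}.
$$
Let $\sigma$ correspond to the pair $(y_1,z(y_1))$. Then $V\asymp z(y_1)$ and $\|K_\sigma v\|_\infty\le Cy_1$. We claim that also $\|f-K_\sigma f\|_\infty\le Cy_1$.

Write $f-K_\sigma f=\sum_{\mathbf i\in\mathbb N_0^d\setminus\{0\}}P_{\mathbf i}f$. Here $P_{\mathbf i}$ is the product over $l$ of $K^{(l)}_{\sigma_l}$ if $i_l=0$, and of $K^{(l)}_{\sigma_l2^{-i_l}}-K^{(l)}_{\sigma_l2^{1-i_l}}$ otherwise. Put $|\mathbf i|=\sum_li_l$. For each $l$ with $i_l>0$, inequality (6.1) and Nikol'skii's inequality of different metrics [15] give
$$
\|P_{\mathbf i}f\|_\infty\le C(2^{|\mathbf i|}/V)^{1/r_l}(\sigma_l2^{-i_l})^{\beta_l}\le Cy_1\,2^{|\mathbf i|/r_l-i_l\beta_l}.
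$$
Average the exponents over these $l$ with weights proportional to $1/\beta_l$. This shows that $\|P_{\mathbf i}f\|_\infty\le Cy_12^{-\tau|\mathbf i|/B_0}$, and summation proves the claim.

Thus $m(y)=0$ for $y>Cy_1$. It follows that $w\le Cy_1z(y_1)^{1/p}\le C\mathfrak r_n(\vartheta)$.

The constants in these computations are locally bounded in $\vartheta$, and the bound $w\le C\delta^{2/(pW)}$ holds for either sign of $\tau$. Therefore the estimate $w\le C\mathfrak r_n(\vartheta)$ remains true for classes with the same $\vec\nu$, bounded radii, and parameters $\beta_l,1/r_l$ within $O(1/n)$ of those of $\vartheta$.

### 7.3. Passage to the whole scale

Apply (7.2) to all classes $\Sigma(\vartheta',R')$ such that
$$
R'\in\{1,R\},\qquad \nu'_l,\,L'_l\in\{1,\dots,n\},\qquad \beta_l',\ 1/r_l'\in n^{-1}\mathbb Z .
$$
There are at most $2n^{5d}\le n^{6d}$ of them. Let $\hat f_n$ be the resulting estimator.

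Fix $\vartheta$ with $\varkappa\ne0$, and let $n$ be large. Take $\vec\nu'=\vec\nu$, and round each $1/r_l$ up to the grid. Put
$$
\theta_l=\frac{1/r_l'-1/r_l}{1-1/r_l}=O(1/n),
$$
and obtain $\beta'_l$ by rounding $(1-\theta_l)\beta_l$ down. Interpolation between $\mathbb L_{r_l}$ and $\mathbb L_1$ shows that $\Sigma(\vartheta,R')\subset\Sigma(\vartheta',R')$, with radii $L_l'$ independent of $n$. In view of (7.1), (7.2) and Section 7.2, it remains to prove that
$$
\phi_n(\Sigma(\vartheta',R'))\le C\phi_n(\Sigma(\vartheta,R'))+C/n. \tag{7.3}
$$

Let $f\in\Sigma(\vartheta',R')$, and let $\gamma_s$ be the centred Gaussian density with covariance $s^2I$, where $s=e^{-n}$. Since $s^{-1/n}=e$, Young's inequality gives $\|h\star\gamma_s\|_{r_l}\le C\|h\|_{r_l'}$ for every $h$. Hence
$$
\|\Delta^{\nu_l}_{u,l}(f\star\gamma_s)\|_{r_l}\le C\min\big\{|u|^{\beta_l'},\ (|u|/s)^{\nu_l}\big\}\le C|u|^{\beta_l}.
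$$
For the last step, use the second term of the minimum when $|u|\le s^{\nu_l/(\nu_l-\beta_l)}$ and the first term otherwise.

It follows that, for a small constant $t>0$ and a wide Gaussian density $f_0$,
$$
f^\flat=t\,(f\star\gamma_s)+(1-t)f_0\in\Sigma(\vartheta,R').
$$
A sample from $\mathfrak p_{f^\flat}$ can be simulated from our data. Add Gaussian noise to each observation, and with probability $1-t$ replace the result by a draw from $\mathfrak p_{f_0}$. So $f\star\gamma_s$ can be estimated with risk at most $2\phi_n(\Sigma(\vartheta,R'))/t$.

Finally, apply (6.2) with bandwidth $\sqrt s$. The smoothed function has gradient of $\mathbb L_p$-norm at most $Cs^{-1/2}$, and therefore
$$
\|f-f\star\gamma_s\|_p\le C(s^{c}+\sqrt s)\le C/n .
$$
This proves (7.3) and the theorem. $\square$

## Appendix

### A.1. Proof of Lemma 1

(i) Let $f_0\in\Sigma\cap\Sigma'$. Replace $f$ and $f'$ by $f_0+(f-f_0)/s$ and $f_0+(f'-f_0)/s$. The distance is divided by $s$. By joint convexity, $H_\lambda$ is divided by at least $s$.

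(ii) Fix $f_0\in\Sigma$ and put $t=m/(2n)$. A sample of size $n$ from $tf+(1-t)f_0\in\Sigma$ can be simulated using a binomial number $N$ of observations from $f$, where $\mathbb EN=m/2$. We draw the labels conditionally on the event $\{N\le m\}$, which has probability at least $1/2$. This conditioning at most doubles the $q$th moment of the error of any estimator $\hat f$. Hence $(\hat f-(1-t)f_0)/t$ uses $m$ observations and has risk at most $2t^{-1}\mathcal R_n[\hat f;\Sigma]$. $\square$

### A.2. Proof of Lemma 2

We may assume that both sets are non-empty. Let $P$ and $P'$ be finite mixtures of $m$-fold product densities with parameters in $\mathcal U$ and $\mathcal U'$, respectively. By convexity, the conditional density of each coordinate given the preceding ones corresponds to a parameter in the same set. Integrating out the coordinates one at a time, we obtain
$$
\int P^\lambda P'^{\,1-\lambda}\le(1-x/m)^m\le e^{-x}.
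$$
Put $a=x/(2\lambda)$ and $a'=x/(2(1-\lambda))$, so that $\lambda a+(1-\lambda)a'=x$. Then
$$
\min_{0\le\chi\le1}\Big(e^a\!\int\chi P+e^{a'}\!\int(1-\chi)P'\Big)=\int\min(e^aP,e^{a'}P')\le e^x\int P^\lambda P'^{\,1-\lambda}\le1 .
$$
The set of tests $\chi$ is convex and weak-$*$ compact. The minimized expression is continuous in $\chi$ and affine in each of $\chi$ and $(P,P')$. By the minimax theorem, a single test achieves the bound $1$ for all pairs $(P,P')$. Its error probabilities are at most $e^{-a}$ on $\mathcal U$ and $e^{-a'}\le e^{-x/2}$ on $\mathcal U'$. $\square$
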